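\documentclass[12pt,letterpaper]{article}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{A Direct Stability Proof for Passivity-based Decentralized Control with Positive Semidefinite Laplacian Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized controllers for discrete-time linear networks can be computed from local semidefinite programs. Aboudonia, Martinelli and Lygeros introduced such programs and proved that the resulting controllers stabilize the network. Their proof uses two lemmas, a congruence transformation, three Schur complements and diagonal dominance. In this work, we derive the same theorem by evaluating each local matrix inequality at one vector and applying the Cauchy--Schwarz inequality. The argument also gives an explicit decay rate. Like the original proof, it requires the Laplacian of the network to be positive semidefinite. This holds for undirected and balanced graphs with nonnegative weights, and the original proof takes it to hold for every graph. An example with two subsystems and positive weights shows that the theorem is false without it.
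\end{abstract}

\section{Introduction}
\label{sec:introduction}

Dissipativity theory certifies the stability of a network by adding up the energies stored in its subsystems \cite{willems,moylan}. Aboudonia, Martinelli and Lygeros \cite{aml} turned this principle into a decentralized synthesis method for discrete-time linear systems with Laplacian coupling. Their main result \cite[Theorem 3.1]{aml} gives each subsystem one linear matrix inequality (LMI) and two families of scalar bounds, and concludes that the network is asymptotically stable. The proof links the LMI to passivity with respect to a virtual output through a congruence transformation and two Schur complements. A third Schur complement produces a global matrix inequality, which is then verified by diagonal dominance.

The method has since been extended to plug-and-play predictive control, where the stability proof takes the same steps \cite[Theorem 3.1]{pnp}. These steps also appear in the treatment of quadratic supply rates in \cite[Lemma 2 and Proposition 1]{qsr}. Further local conditions, different from those of \cite{aml}, are developed for symmetric coupling in \cite{qsr} and, from data, in \cite{nakano}. We are not aware of a proof of the theorem of \cite{aml} that avoids these matrix transformations.

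In this paper, we prove the theorem with two scalar inequalities. The first is the value of the local LMI at a vector built from the current state, the coupling input and the next state. The second is the Cauchy--Schwarz inequality for the rows of the coupling matrix. Neither the virtual output nor any of the six intermediate matrix inequalities of \cite{aml} is needed. Both devices are classical. The vector is the minimizer in the variational description of the Schur complement (e.g.\ see \cite[Appendix A.5.5]{boyd}), and the row-by-row estimate is the one behind Schur's test \cite{schur}. The constraints and the Lyapunov function are those of \cite{aml}. These works are cited for credit only, and the proof relies on none of their results.

One hypothesis has to be made explicit. The last step of the proof in \cite{aml} uses that the Laplacian is positive semidefinite, which is regarded there as true by definition and is therefore absent from the statement. It is known, however, that directed Laplacians may lack this property (e.g.\ see \cite{yue}). We state it as an assumption and show that the theorem is false if it is omitted. Thus, our proof covers every network that the original proof covers, and no proof can cover all directed graphs.

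Section \ref{sec:problem} fixes the model and the notation. Section \ref{sec:synthesis} contains the theorem and its complete proof. Section \ref{sec:example} gives the counterexample, and Section \ref{sec:conclusions} concludes.

\section{Problem Formulation}
\label{sec:problem}

Following \cite{aml}, the network consists of $M$ subsystems
\begin{equation}
\label{eq:dyn}
x_i^+ = A_i x_i + B_i u_i + F_i v_i, \qquad y_i = C_i x_i, \qquad v_i = \sum_{j \neq i} l_{ij}(y_j-y_i),
\end{equation}
with states $x_i \in \mathbb{R}^{n_i}$ and with control inputs, coupling inputs and outputs $u_i,v_i,y_i \in \mathbb{R}^{p}$. The weights $l_{ij}$ are real, and $l_{ij}=0$ unless $j$ is an in-neighbour of $i$. The stacked vectors are denoted by $x$, $v$ and $y$.

The Laplacian $L \in \mathbb{R}^{M \times M}$ has entries $L_{ii}=\sum_{j\neq i} l_{ij}$ and $L_{ij}=-l_{ij}$ for $j \neq i$. We set
\[
\tilde L = L \otimes I_p, \qquad C=\operatorname{diag}(C_1,\dots,C_M), \qquad U=\tilde L C, \qquad W=U^\top,
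\]
so that the coupling reads
\begin{equation}
\label{eq:coupling}
v=-\tilde L y=-Ux.
\end{equation}
Let $U_i$ and $W_i$ consist of the $p$ rows of $U$ and the $n_i$ rows of $W$ that belong to the $i^{\text{th}}$ subsystem. For a matrix $T$, we write $[T]_j$ for its $j^{\text{th}}$ diagonal entry and $|T|_j$ for the 1-norm of its $j^{\text{th}}$ row. For a vector $x$, we write $[x]_j$ for its $j^{\text{th}}$ scalar entry and $\|x\|$ for its Euclidean norm.

The goal is to stabilize \eqref{eq:dyn} by local feedback
\begin{equation}
\label{eq:law}
u_i=K_ix_i, \qquad i \in \{1,\dots,M\}.
\end{equation}
Since $L$ need not be symmetric, we specify what its semidefiniteness means.

\begin{definition}
\label{def:psd}
The Laplacian is positive semidefinite if $a^\top L a \geq 0$ for all $a \in \mathbb{R}^M$.
\end{definition}

Applying this inequality to each of the $p$ output components gives $y^\top \tilde L y \geq 0$ for all $y$.

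\section{Control Synthesis}
\label{sec:synthesis}

In the program of \cite{aml}, the $i^{\text{th}}$ subsystem chooses a symmetric matrix $E_i \in \mathbb{R}^{n_i\times n_i}$, a matrix $G_i \in \mathbb{R}^{p \times n_i}$ and positive definite diagonal matrices $H_i \in \mathbb{R}^{n_i \times n_i}$ and $S_i \in \mathbb{R}^{p \times p}$. Given positive scalars $\epsilon_0,\epsilon_1,\dots,\epsilon_M$, the constraints are
\begin{equation}
\label{eq:lmi}
E_i \geq \epsilon_i I_{n_i}, \qquad
\Phi_i=
\begin{bmatrix}
E_i & \frac{1}{2} E_i C_i^\top & (A_i E_i+B_i G_i)^\top & E_i \\
\frac{1}{2} C_i E_i & S_i & F_i^\top & 0 \\
A_i E_i + B_i G_i & F_i & E_i & 0 \\
E_i & 0 & 0 & H_i
\end{bmatrix}
\geq 0
\end{equation}
and, for all $j \in \{1,\dots,n_i\}$ and $k \in \{1,\dots,p\}$,
\begin{equation}
\label{eq:bounds}
[H_i]_j \leq \frac{1}{|W_i|_j+\epsilon_0}, \qquad [S_i]_k\,|U_i|_k \leq 1.
\end{equation}
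The stability assertion below is \cite[Theorem 3.1]{aml}, with a decay rate added.

\begin{theorem}
\label{thm:main}
Assume that \eqref{eq:lmi} and \eqref{eq:bounds} hold for every subsystem. Let $K_i=G_iE_i^{-1}$, $V_i(x_i)=x_i^\top E_i^{-1}x_i$ and $V(x)=\sum_{i} V_i(x_i)$. Then the closed loop \eqref{eq:dyn}, \eqref{eq:law} satisfies
\begin{equation}
\label{eq:main}
V(x^+) \leq V(x)-\epsilon_0\|x\|^2-y^\top \tilde L y.
\end{equation}
If $L$ is positive semidefinite, then $V(x^+) \leq (1-\epsilon_0\epsilon)V(x)$ with $\epsilon=\min\{\epsilon_1,\dots,\epsilon_M\}$, and the closed loop is globally exponentially stable.
\end{theorem}

\begin{proof}
Evaluate the quadratic form of $\Phi_i$ at the column vector
\[
\xi_i=\left(E_i^{-1}x_i,\ v_i,\ -E_i^{-1}x_i^+,\ -H_i^{-1}x_i\right).
\]
The diagonal blocks contribute $V_i(x_i)+v_i^\top S_iv_i+V_i(x_i^+)+x_i^\top H_i^{-1}x_i$. Since $(A_iE_i+B_iG_i)E_i^{-1}x_i+F_iv_i=x_i^+$, the other blocks contribute $y_i^\top v_i-2V_i(x_i^+)-2x_i^\top H_i^{-1}x_i$. Hence,
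\begin{equation}
\label{eq:local}
0 \leq \xi_i^\top\Phi_i\xi_i=V_i(x_i)-V_i(x_i^+)+y_i^\top v_i+v_i^\top S_iv_i-x_i^\top H_i^{-1}x_i.
\end{equation}
Let $S=\operatorname{diag}(S_1,\dots,S_M)$ and $H=\operatorname{diag}(H_1,\dots,H_M)$. The Cauchy--Schwarz inequality for each entry of $v=-Ux$, followed by the two bounds in \eqref{eq:bounds}, gives
\begin{equation}
\label{eq:cs}
v^\top Sv \leq \sum_k [S]_k\,|U|_k \sum_j |U_{kj}|\,[x]_j^2
\leq \sum_j |W|_j\,[x]_j^2
\leq x^\top H^{-1}x-\epsilon_0\|x\|^2.
\end{equation}
Summing \eqref{eq:local} over $i$ and inserting \eqref{eq:cs} and $y^\top v=-y^\top\tilde Ly$ yields \eqref{eq:main}. If $L$ is positive semidefinite, then $y^\top \tilde Ly\geq 0$. Since $\|x\|^2 \geq \epsilon V(x)$, the positive definite quadratic form $V$ then decays at the stated rate.
\end{proof}

Note that the proof uses neither the controllability assumed in \cite{aml} nor the Laplacian structure of $\tilde L$. It applies unchanged to any matrix $\tilde L$ in \eqref{eq:coupling} whose quadratic form is nonnegative. This includes couplings with a separate positive semidefinite Laplacian for each output component, as in \cite{pnp}.

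Note also that the last term of \eqref{eq:main} can be bounded from local data when the weights are nonnegative. Let $\delta_i=\sum_{j\neq i}(l_{ji}-l_{ij})$ be the imbalance of the $i^{\text{th}}$ node. From $2y_i^\top(y_i-y_j)=\|y_i-y_j\|^2+\|y_i\|^2-\|y_j\|^2$, we obtain
\[
y^\top\tilde Ly=\frac12\sum_{i}\sum_{j\neq i} l_{ij}\|y_i-y_j\|^2-\frac12\sum_i\delta_i\|y_i\|^2
\geq -\frac12\sum_i\delta_i\|y_i\|^2.
\]
This recovers the standard fact \cite{olfati} that $L$ is positive semidefinite for balanced graphs (all $\delta_i=0$), and in particular for undirected ones. For any other graph with nonnegative weights, \eqref{eq:main} still gives exponential stability provided that $\epsilon_0>\frac12\delta_i\|C_i\|_2^2$ for all $i$, where $\|\cdot\|_2$ is the spectral norm.

\section{Counterexample}
\label{sec:example}

This section is not needed for the proof of Theorem \ref{thm:main}. It shows that \eqref{eq:lmi} and \eqref{eq:bounds} alone do not imply stability, even for controllable subsystems on a strongly connected graph with positive weights. We find a state at which \eqref{eq:local} allows every storage function $V_i$ to grow, and then choose dynamics that realize this growth.

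Let $M=n_1=n_2=p=2$, $l_{12}=9$, $l_{21}=1$, $\epsilon_0=\frac{1}{100}$, $C_1=\operatorname{diag}(10,\frac1{20})$ and $C_2=\operatorname{diag}(20,0)$. Then
\[
U=\begin{bmatrix}
90 & 0 & -180 & 0\\
0 & 9/20 & 0 & 0\\
-10 & 0 & 20 & 0\\
0 & -1/20 & 0 & 0
\end{bmatrix},
\]
and \eqref{eq:bounds} holds with equality for
\begin{align*}
S_1&=\operatorname{diag}\left(\tfrac1{270},\tfrac{20}{9}\right), & H_1^{-1}&=\operatorname{diag}\left(100,\tfrac12\right)+\epsilon_0I_2,\\
S_2&=\operatorname{diag}\left(\tfrac1{30},20\right), & H_2^{-1}&=\operatorname{diag}\left(200,0\right)+\epsilon_0I_2.
\end{align*}
Denote the last three terms of \eqref{eq:local} by $\sigma_i=y_i^\top v_i+v_i^\top S_iv_i-x_i^\top H_i^{-1}x_i$. Bars indicate values at the state $\bar x_1=(1,100)$, $\bar x_2=(1,0)$. There, $\bar y_1=(10,5)$, $\bar y_2=(20,0)$, $\bar v_1=(90,-45)$ and $\bar v_2=(-10,5)$, so that
\[
\bar\sigma_1=675+4530-5200.01>0, \qquad \bar\sigma_2=-200+\tfrac{1510}{3}-200.01>0.
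\]

Next, define $E_i^{-1}=H_i^{-1}+\frac14C_i^\top S_i^{-1}C_i$, and let $\epsilon_i>0$ be the smallest eigenvalue of $E_i$. With $w_i=v_i+\frac12S_i^{-1}C_ix_i$, completing the square gives
\[
V_i(x_i)+\sigma_i=w_i^\top S_iw_i \qquad \text{for all } x_i,v_i.
\]
Since $\bar\sigma_i>0$, there is a scalar $\lambda>1$ such that $\lambda^2V_i(\bar x_i)\leq \bar w_i^\top S_i\bar w_i$ for $i \in \{1,2\}$. Take $B_i=I_2$, which makes the subsystems controllable, and $G_i=0$. Define $A_i$ and $F_i$ by the linear map
\begin{equation}
\label{eq:example}
x_i^+=A_ix_i+F_iv_i=\lambda\,\frac{\bar w_i^\top S_iw_i}{\bar w_i^\top S_i\bar w_i}\,\bar x_i.
\end{equation}

It remains to check that $\Phi_i\geq0$. By the Cauchy--Schwarz inequality and the choice of $\lambda$, we have $V_i(x_i^+)\leq w_i^\top S_iw_i=V_i(x_i)+\sigma_i$. The equality in \eqref{eq:local} is an algebraic identity in $(x_i,v_i)$, so $\xi_i^\top\Phi_i\xi_i\geq0$ for all $x_i$ and $v_i$. Every vector in $\mathbb{R}^8$ can be written as $\xi_i+(0,0,a,b)$ for some $x_i,v_i,a,b\in\mathbb{R}^2$. The last two blocks of $\Phi_i\xi_i$ vanish, so the quadratic form of $\Phi_i$ at this vector equals
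\[
\xi_i^\top\Phi_i\xi_i+a^\top E_ia+b^\top H_ib\geq0.
\]

Thus, all constraints in \eqref{eq:lmi} and \eqref{eq:bounds} are satisfied. By \eqref{eq:example}, however, the closed loop maps $\bar x$ to $\lambda\bar x$ and is therefore unstable. In agreement with Theorem \ref{thm:main}, the Laplacian is not positive semidefinite, since $\bar y^\top\tilde L\bar y=-475$.

\section{Conclusions}
\label{sec:conclusions}

For networks with a positive semidefinite Laplacian, the stabilization theorem of \cite{aml} follows from one evaluation of each local LMI and one Cauchy--Schwarz estimate. The assumption on the Laplacian, which the original proof also uses, cannot be omitted. It holds for undirected networks with nonnegative weights, so the counterexample does not affect the microgrid application in \cite{aml}. For directed networks with nonnegative weights, it can be replaced by local lower bounds on $\epsilon_0$.

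\end{document}
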